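# The Approximation Threshold of the Robustness-Performance Tradeoff in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition probabilities of a Markov decision process lie in independent intervals, dynamic programming finds both the best nominal policy and the best worst-case policy. We show that no efficient method can guarantee a better compromise than tossing a coin between these two, unless P = PSPACE. It is PSPACE-hard to distinguish instances in which one policy is *exactly* optimal for both criteria from instances in which the *whole* tradeoff curve lies within $\varepsilon$ of the coin-toss guarantee. Consequently, for every nominal weight $\lambda\in(0,1)$, the approximation threshold of the weighted criterion is exactly $1/(2-\lambda)$. The threshold is the same for arbitrarily narrow symmetric intervals and, with NP in place of PSPACE, for Markov policies. We also prove, without any complexity assumption, that beating the coin toss can require memory proportional to the length of the history.

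## 1 Introduction

The transition probabilities of a Markov decision process (MDP) are usually estimates. A decision maker can trust the estimates and optimize *nominal* performance, or she can optimize against the worst parameters in an uncertainty set. If that set is a product over state-action pairs, the second problem is solved by backward induction, just like the first ([2, 3]). The nominal policy may be fragile and the robust policy may be needlessly cautious, so one would like something in between.

Xu and Mannor [1] proposed to compute the whole robustness-performance (RP) tradeoff by maximizing $\lambda P+(1-\lambda)R$, where $P$ and $R$ are the nominal and worst-case expected rewards. In statistics this criterion goes back to Hodges and Lehmann [4]. Xu and Mannor solved the problem for uncertain rewards by parametric linear programming. For uncertain transitions they exhibited an optimal policy that is not Markovian, and suggested that the problem may be intractable. Their example does not exclude what a user of the method needs, which is a good approximation of the curve by policies with a little memory.

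The hardness results known for related models draw on a coupling that is present in the input: a non-rectangular uncertainty set ([5]), a budget on the number of deviations ([6, 7]), or a list of complete models ([8]; see [9] for approximation algorithms). The RP problem has no such coupling. Other work breaks ties among worst-case optimal solutions ([10, 11]), or combines an expected value with a guarantee against an opponent who watches the play ([12]). We know of no earlier hardness-of-approximation result for the RP problem.

In this paper we determine its approximability. Tossing a coin between the nominal and the robust policy guarantees a line segment in the RP plane, and the better of the two policies is a $1/(2-\lambda)$-approximation. Our main theorem says that any constant improvement is PSPACE-hard. The hardness persists when the good instances have no tradeoff at all. Thus two objectives that are each solved by one pass of dynamic programming admit no nontrivial efficient combination.

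The reduction uses three known ideas: a hidden random clause ([13]), interactive proofs as a source of gaps ([14, 15]), and variable routes that cross clause routes ([16]). The obstacle is that independent intervals do not oblige nature to select a clause. We overcome it with an *audit*, a branch of the process that shares its uncertain states with the hidden-clause game. Nature can hurt a nominally optimal policy only by passing the audit, and passing it exposes nature to a player who can win the game.

Section 2 sets up the model and the coin-toss bound. Section 3 proves the main theorem. Section 4 treats narrow intervals, Markov policies and a polynomial-space algorithm. Section 5 gives an explicit example that needs large memory, and Section 6 concludes.

## 2 The RP tradeoff and the coin-toss bound

In this section we define the problem, give the elementary algorithm, and recall the hard problem from which we reduce.

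### 2.1 The model

As in Section 3.1 of [1], the horizon is finite, there is one initial state, and each state belongs to one stage. Rewards are known and nonnegative, and all data are rational. Each probability $p(s'|s,a)$ is confined to a given interval. The uncertainty set $\mathfrak P$ consists of all transition kernels that respect the intervals, and it contains the nominal kernel $\bar p$.

Let $\Pi^{HR}$ be the set of randomized history-dependent policies. By Kuhn's theorem we may allow these policies private random bits. Write $V(\pi,p)$ for the expected total reward, and define

$$P(\pi)=V(\pi,\bar p),\qquad R(\pi)=\min_{p\in\mathfrak P}V(\pi,p),\qquad c^\lambda=\max_{\pi\in\Pi^{HR}}\{\lambda P(\pi)+(1-\lambda)R(\pi)\}.$$

The parameters are unknown constants: nature chooses a kernel and does not react to the history. Let $P^*=\max_\pi P(\pi)$ and $R^*=\max_\pi R(\pi)$. An *$\alpha$-approximation* is a number in $[\alpha c^\lambda,c^\lambda]$.

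We use two simple facts. First, a trajectory uses each row $p(\cdot|s,a)$ at most once, so $V(\pi,p)$ is affine in each row separately. The minimum defining $R(\pi)$ is therefore attained with every row at a vertex of its feasible set.

Second, any acyclic MDP can be divided into stages. Number its states topologically and subdivide transitions by deterministic states with zero reward. This changes no value and increases the size at most quadratically. We therefore describe our instances as acyclic MDPs.

### 2.2 Tossing a coin

The values $P^*$ and $R^*$ are attained by deterministic Markov policies $\pi_P$ and $\pi_R$, which can be computed in polynomial time ([2, 3]).

**Proposition 1.** *The policy that follows $\pi_P$ with probability $q$, and $\pi_R$ otherwise, satisfies*

$$P\ge qP^*+(1-q)R^*,\qquad R\ge(1-q)R^*. \tag{1}$$

*One of $\pi_P,\pi_R$ has weighted value at least $\max\{\lambda P^*,R^*\}\ge c^\lambda/(2-\lambda)$.*

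*Proof.* Since $\bar p\in\mathfrak P$, we have $P(\pi_R)\ge R^*$. Since rewards are nonnegative, $R(\pi_P)\ge0$. This gives (1), and weighted values of at least $\lambda P^*$ for $\pi_P$ and $R^*$ for $\pi_R$. Finally,
$$c^\lambda\le\lambda P^*+(1-\lambda)R^*\le(2-\lambda)\max\{\lambda P^*,R^*\}.\qquad\square$$

We say that $\pi$ is *$\varepsilon$-trivial* if, for some $q\in[0,1]$,

$$P(\pi)\le qP^*+(1-q)R^*+\varepsilon,\qquad R(\pi)\le(1-q)R^*+\varepsilon. \tag{2}$$

Such a policy is dominated, up to $\varepsilon$ in both criteria, by a coin toss.

### 2.3 Game formulas

A *game formula* is a CNF formula $\varphi$ with clauses $C_1,\dots,C_m$ and ordered variables $x_1,\dots,x_n$, each marked *controlled* or *random*. A strategy chooses each controlled variable knowing the earlier variables. The formula is *winning* if some deterministic strategy satisfies it for all values of the random variables. It is *losing* if every strategy satisfies it with probability at most $1/2$ when the random variables are independent fair bits.

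**Proposition 2** ([17, 18]). *It is PSPACE-hard to distinguish winning from losing game formulas.*

Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$. The prover's bits are controlled and the verifier's bits are random. The verifier's final test becomes a CNF formula when we append one controlled variable for each gate of its circuit.

We may assume that each clause is nonempty and mentions each variable at most once. By repeating clauses, we may also assume that $m\ge2$ is a power of two.

## 3 Hardness of the RP tradeoff for MDPs with uncertain transition probabilities

The following theorem shows that Proposition 1 is optimal along the whole curve.

**Theorem 1.** *Fix rational $\lambda,\varepsilon\in(0,1)$. There is a polynomial-time map from game formulas $\varphi$ to instances with $P^*=1/\lambda$ and $R^*=1$ such that:*

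1. *if $\varphi$ is winning, some deterministic policy has both $P(\pi)=P^*$ and $R(\pi)=R^*$;*
2. *if $\varphi$ is losing, every policy in $\Pi^{HR}$ is $\varepsilon$-trivial.*

*Each state has at most two actions, and each action has at most two successors. The total reward of every trajectory is at most a constant $B=B(\lambda,\varepsilon)$.*

The next three subsections give the construction and analyze the two cases. The last subsection completes the proof.

### 3.1 The construction

A *switch* is a state with one action and two outcomes, 1 and 0. Its *setting* is the probability of outcome 1. Unless stated otherwise, the setting may be any number in $[0,1]$. To *pay $v$* means to give reward $v$ and terminate.

The construction has parameters $w$ and $\zeta$, which are negative powers of two, a number $M\ge1/w$, and a number of rounds $T\ge1$. Put $r=(M-1)/T$ and define $\Lambda$ by

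$$(1-\zeta)+\zeta\big(wM+(1-w)\Lambda\big)=1/\lambda. \tag{3}$$

We take $\zeta$ small enough that $\Lambda\ge2M$.

The principal switches are listed below. Here $1\le t\le T$, and round $t$ has one probe for each occurrence of a variable $x_i$ in a clause $C_j$.

| Switch | Nominal setting | Outcome 1 | Outcome 0 |
|---|---|---|---|
| $\mathsf{start}$ (initial state) | $\zeta$ | $\mathsf{split}$ | pay 1 |
| $\mathsf{split}$ (interval $[1/M,1]$) | $w$ | $\mathsf{play}_1$ | $\mathsf{audit}_1$ |
| $\mathsf{play}_t$ | 1 | pay $M$ | $\mathsf{var}_t(1)$ |
| $\mathsf{probe}_t(j,i)$ | 1 | $\mathsf{hit}_t(j,i)$ | continue along its column |
| $\mathsf{bet}$ | 1 | pay $\Lambda$ | pay 0 |

The remaining states are as follows.

**Variables.** At $\mathsf{var}_t(i)$ the variable $x_i$ receives a value $b$. The value is chosen by an action if $x_i$ is controlled, and by a switch of nominal setting $1/2$ if $x_i$ is random. The process then enters the *column* $(t,i,b)$. This consists of an entry state followed by the probes $\mathsf{probe}_t(j,i)$, in increasing order of $j$, for the clauses that $x_i=b$ satisfies. The end of the column leads to $\mathsf{var}_t(i+1)$. The state $\mathsf{var}_t(n+1)$ pays 1, and reaching it is called a *miss*.

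**Audits.** The state $\mathsf{audit}_t$ is the root of a complete binary tree of switches of nominal setting $1/2$, with $m$ leaves. Leaf $j$ leads to $\mathsf{probe}_t(j,i)$, where $x_i$ is the first variable of $C_j$.

**Hits.** The state $\mathsf{hit}_t(j,i)$ has two actions.

- *Collect* earns $r$ and leads to $\mathsf{play}_{t+1}$.
- *Verify* leads to $\mathsf{probe}_t(j,i')$, where $x_{i'}$ is the next variable of $C_j$. If there is no next variable, it leads to $\mathsf{audit}_{t+1}$.

Finally, $\mathsf{play}_{T+1}$ pays 1, and $\mathsf{audit}_{T+1}$ is the switch $\mathsf{bet}$.

The MDP is acyclic, since the probes on any trajectory increase in the lexicographic order of $(t,i,j)$. A trajectory collects at most once per round. Hence every trajectory earns at most $B=\Lambda+M$, and

$$\text{every trajectory that avoids }\mathsf{bet}\text{ earns between }1\text{ and }2M. \tag{4}$$

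We call the two continuations after $\mathsf{split}$ the *play branch* and the *audit branch*. They share the probes. The policy remembers which branch it is in, but nature must use the same settings in both.

**Lemma 1.** *We have $P^*=1/\lambda$ and $R^*=1$. A policy is nominally optimal if, in the audit branch, it verifies as long as all probes have returned 1.*

*Proof.* Under $\bar p$ the play branch is paid $M$ at once. In the audit branch all probes return 1. Verifying throughout earns $\Lambda$. Collecting at any point ends the process with total reward at most $2M\le\Lambda$. The nominal claims now follow from (3).

Setting $\mathsf{start}$ to 0 holds every policy to 1. A policy that always collects avoids $\mathsf{bet}$, so it earns at least 1 by (4). $\square$

### 3.2 Winning formulas

**Lemma 2.** *If $\varphi$ is winning, some deterministic policy attains both $P^*$ and $R^*$.*

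*Proof.* Define $\pi^*$ as follows. In the play branch, it uses the winning strategy afresh in each round and collects at every hit. In the audit branch, it verifies until some probe returns 0. From then on it collects at every hit and sets controlled variables to 0. By Lemma 1, $P(\pi^*)=P^*$.

It remains to show that $V(\pi^*,p)\ge1$ for all $p\in\mathfrak P$. By Section 2.1 we may assume that every switch other than $\mathsf{split}$ is set to 0 or 1. If $\mathsf{start}$ is set to 0, the reward is 1. Otherwise each branch consists of a single trajectory. The play trajectory avoids $\mathsf{bet}$. If the audit trajectory also avoids it, then (4) gives the claim.

Suppose that the audit trajectory reaches $\mathsf{bet}$. It cannot have seen a probe return 0, because it would never have verified again. So in every round there is a clause all of whose probes are set to 1.

The play trajectory then has no miss. A miss in round $t$ would mean that the winning strategy completed an assignment and that all probes in the chosen columns returned 0. But this assignment satisfies the clause just found, so one of those probes is set to 1.

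Thus the play trajectory either is paid $M$ at some $\mathsf{play}_t$, or collects $T$ times and is paid 1. In both cases it earns at least $M=Tr+1$. The play branch has probability at least $1/M$, so $V(\pi^*,p)\ge1$. $\square$

### 3.3 Losing formulas

We bound $R$ by averaging over a distribution $D$ on $\mathfrak P$. Draw independent uniform clause indices $j_1,\dots,j_T$, and set the switches as follows.

- In round $t$, the audit tree leads to leaf $j_t$ with certainty. The probes of $C_{j_t}$ are set to 1 and all other probes to 0.
- The switch $\mathsf{start}$ is set to 1. The switches $\mathsf{play}_t$ and $\mathsf{bet}$ are set to 0.
- The switch $\mathsf{split}$ and the random variables keep their nominal settings.

Write $R_D(\pi)=\mathbb E_{p\sim D}V(\pi,p)$, so that $R(\pi)\le R_D(\pi)$.

Consider a policy arriving at $\mathsf{var}_t(1)$. Its *blind assignment* is the random assignment that results if the random variables of round $t$ are fair and every probe of that round returns 0. We say that the policy has *error at least $\beta$* if its blind assignment falsifies an expected fraction at least $\beta$ of the clauses, for every $t$ and every past, including the policy's private memory. A blind assignment is produced by a randomized strategy for $\varphi$. So if $\varphi$ is losing, every policy has error at least $1/(2m)$.

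**Lemma 3.** *If $\pi$ has error at least $\beta>0$, there is $q\in[0,1]$ such that*

$$P(\pi)\le\frac q\lambda+(1-q)+2M\zeta,\qquad R_D(\pi)\le(1-q)+w+\frac{M}{\beta T}.$$

*Proof.* Let $q$ be the nominal probability, conditional on entering the audit branch, that $\pi$ verifies at every opportunity. Under $\bar p$ these are the only trajectories that reach $\mathsf{bet}$, and they earn $\Lambda$. By (4),

$$P(\pi)\le(1-\zeta)+\zeta(1-w)q\Lambda+2M\zeta .$$

Since $wM\ge1$, equation (3) gives $\zeta(1-w)\Lambda\le1/\lambda-1$. The first inequality follows.

Now draw $p$ from $D$. As long as the policy verifies, the audit branch shows it independent uniform clauses whose probes all return 1. This is exactly what it sees under $\bar p$. So, conditional on that branch, it again verifies throughout with probability $q$, and it is then paid 0. Under $D$ every final payment is 0 or 1. The expected final payment is therefore at most $1-(1-w)q\le1-q+w$.

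It remains to bound the number $K$ of collect actions. A collect in round $T$ ends the process. A collect in round $t<T$ leads to $\mathsf{var}_{t+1}(1)$, and at that moment $j_{t+1}$ is independent of the past. Couple the actual round $t+1$ with the run that defines the blind assignment, using the same random bits. The two runs agree until they meet a probe of $C_{j_{t+1}}$. If the blind assignment falsifies this clause, they meet no such probe, and the process ends in a miss. The blind assignment is independent of $j_{t+1}$, so this happens with probability at least $\beta$.

Hence $\Pr(K\ge k+1)\le(1-\beta)\Pr(K\ge k)$ for all $k\ge1$, and $\mathbb EK\le1/\beta$. The expected reward from collecting is at most $r/\beta\le M/(\beta T)$. $\square$

### 3.4 The approximation threshold

*Proof of Theorem 1.* Put $\beta=1/(2m)$, and choose the parameters in the order

$$w\le\varepsilon/2,\qquad M\ge1/w,\qquad \zeta\le\varepsilon/(2M)\ \text{ with }\ \Lambda\ge2M,\qquad T=\lceil 2M/(\beta\varepsilon)\rceil . \tag{5}$$

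Then $w,M,\zeta,\Lambda$ and $B$ are independent of $\varphi$, and $T=O(m)$. Lemma 1 gives $P^*$ and $R^*$. Lemma 2 gives part 1, and Lemma 3 gives part 2. $\square$

**Corollary 1.** *For every rational $\lambda\in(0,1)$ and every $\alpha>1/(2-\lambda)$, computing an $\alpha$-approximation of $c^\lambda$ is PSPACE-hard.*

*Proof.* A winning formula gives $c^\lambda=2-\lambda$. For a losing formula, Lemma 3 and (5) give

$$\lambda P(\pi)+(1-\lambda)R_D(\pi)\le1+\varepsilon\quad\text{for every }\pi, \tag{6}$$

so $c^\lambda\le1+\varepsilon$. Choose $\varepsilon$ with $\alpha(2-\lambda)>1+\varepsilon$. $\square$

The hardness carries over to any fixed rational discount factor $\gamma\in(0,1)$: multiply the rewards of stage $i$ by $\gamma^{1-i}$. Each switch is reachable at only one time, so it does not matter whether the parameters may vary with time.

The next corollary says that unlimited off-line computation does not help, as long as the resulting policy must be small.

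**Corollary 2.** *Let $\lambda$ and $\alpha$ be as in Corollary 1. Suppose that every instance has a policy of weighted value at least $\alpha c^\lambda$ whose actions are computed from the history by a randomized circuit of polynomial size. Then $\mathrm{PSPACE}=\mathrm{MA}$.*

*Proof.* Given a game formula, Merlin sends a circuit for the instance of Theorem 1, with $\varepsilon$ as in Corollary 1. Arthur estimates the left side of (6) by simulation. For a winning formula, Merlin can make this quantity at least $\alpha(2-\lambda)$. For a losing formula it is at most $1+\varepsilon$. The gap and the reward bound $B$ are constants, so a constant number of simulations suffices. $\square$

## 4 Narrow intervals, Markov policies and polynomial space

In this section we show that two natural restrictions leave the threshold unchanged. We then give a matching upper bound for additive approximation.

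### 4.1 Narrow intervals

Like the example in Section 4 of [1], our construction uses wide intervals, often with the nominal value at an endpoint. Confidence intervals are typically narrow and centered at the estimate. Call a state-action pair an *$\eta$-coin* if it has two successors, each with nominal probability $1/2$ and interval $[1/2-\eta,1/2+\eta]$.

**Theorem 2.** *For every fixed rational $\eta\in(0,1/2)$, Corollary 1 holds for instances in which every state-action pair either has a single known successor or is an $\eta$-coin.*

*Proof.* Write $w=2^{-a}$ and take $M=(1/2-\eta)^{-a}$ in (5). Replace $\mathsf{split}$ by a chain of $a$ $\eta$-coins that leads to $\mathsf{play}_1$ if all show heads, and to $\mathsf{audit}_1$ otherwise. The probability of $\mathsf{play}_1$ is nominally $w$, and it is always at least $1/M$.

Let $S$ be the number of switches. Choose powers of two $\delta$ and $G$, with $1/\delta$ and $G$ polynomially bounded, such that

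$$\delta\le\min\{\zeta,\ \varepsilon/(2SB)\},\qquad G\ge1/(2\eta\delta^2).$$

Let $[z]$ denote the point of $[\delta,1-\delta]$ nearest to $z$. Replace each remaining switch, of nominal setting $\bar z$, by a walk on $\{0,1/G,\dots,1\}$ driven by $\eta$-coins. The walk starts at $y_0=[\bar z]$ and is absorbed at 0 and 1. It is cut off after $H=G^2/\delta^2$ steps. The outcome is 1 if the walk was absorbed at 1, and 0 otherwise. The state includes the step count, so the new MDP is acyclic and has polynomial size.

Nature can imitate a setting $z$ by Doob's $h$-transform. Let

$$h(y)=\frac{[z]}{y_0}\,y+\frac{1-[z]}{1-y_0}\,(1-y),$$

and move from $y$ to $y\pm1/G$ with probability $h(y\pm1/G)/(2h(y))$. The function $h$ is affine, takes values in $[\delta,1/\delta]$, and satisfies $h(y_0)=1$. So the two probabilities sum to one and differ from $1/2$ by at most $1/(2G\delta^2)\le\eta$. For $z=\bar z$ we have $h\equiv1$, which gives the nominal walk.

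By telescoping, the probability of a path is its nominal probability times the value of $h$ at its endpoint. Without the cutoff, the outcome is therefore 1 with probability $y_0h(1)=[z]$. Moreover, *the law of the path given the outcome does not depend on $z$*. The fair walk has expected duration at most $G^2/4$. So the cutoff takes effect with probability at most $G^2/(4H\delta)\le\delta$ under the transformed walk.

Suppose that $\varphi$ is winning, and use $\pi^*$ while ignoring the individual coins. Every kernel of the new instance induces admissible settings of the old switches, so the worst-case reward is at least 1. Each nominal setting moves by at most $2\delta$, so the nominal reward falls by at most $2\delta SB\le\varepsilon$. Hence $c^\lambda\ge2-\lambda-\varepsilon$.

Suppose that $\varphi$ is losing, and let $\pi'$ be a policy for the new instance. Define a policy $\pi$ for the old instance as follows. After each switch, it privately samples a path from the nominal law without cutoff, conditional on the observed outcome, and feeds this path to $\pi'$. If the path exceeds the cutoff, it acts arbitrarily from then on.

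Let $p$ be $\bar p$ or a kernel in the support of $D$. Let $p'$ be its imitation, with fair coins at $\mathsf{split}$. At each switch the real and simulated experiments differ by at most $2\delta$ in total variation. Therefore $|V(\pi',p')-V(\pi,p)|\le2\delta SB\le\varepsilon$. By (6), the new instance has $c^\lambda\le1+2\varepsilon$. Taking $\varepsilon$ small completes the proof. $\square$

### 4.2 Markov policies

One might give up history dependence and compete only with the best Markov policy. Proposition 1 still gives the ratio $1/(2-\lambda)$, because $\pi_P$ and $\pi_R$ are Markov.

**Theorem 3.** *Fix rational $\lambda,\varepsilon\in(0,1)$. Among instances with $P^*=1/\lambda$ and $R^*=1$, it is NP-hard to distinguish those in which a deterministic Markov policy attains both values from those in which every randomized Markov policy is $\varepsilon$-trivial. In particular, approximating the best weighted value of a Markov policy within any $\alpha>1/(2-\lambda)$ is NP-hard.*

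*Proof.* Take an ordinary CNF formula $\varphi$, normalized as in Section 2.3. Put $\zeta=\min\{\varepsilon,1/\lambda-1\}$ and $\Lambda=(1/\lambda-1)/\zeta\ge1$. There is a *cell* $(j,i)$ for each occurrence of $x_i$ in $C_j$.

The initial state is a switch of nominal setting 1. Outcome 1 earns reward 1. It then leads to $\mathsf{var}(1)$ with known probability $\zeta$, and terminates otherwise. Outcome 0 leads to a tree of switches that selects a clause $C_j$, after which the policy chooses a cell of that clause.

At $\mathsf{var}(i)$ the policy chooses a value for $x_i$. It then enters the column of cells whose literal this value *falsifies*. The column ends at $\mathsf{var}(i+1)$, and $\mathsf{var}(n+1)$ pays $\Lambda$. Each cell has two actions. *Stop* pays 1. *Go* leads to a switch of nominal setting 1, whose outcome 1 continues along the column and whose outcome 0 pays 0.

Clearly $P^*=1+\zeta\Lambda=1/\lambda$. Always stopping guarantees 1, and setting all switches to 0 holds every policy to 1. Thus $R^*=1$.

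Given a satisfying assignment, choose its values, go at false literals, stop at true literals, and choose a true literal in each clause. This Markov policy attains $P^*$ and earns at least 1 on every trajectory.

Now let $\varphi$ be unsatisfiable and let $\pi$ be a randomized Markov policy. Let $g(j,i)$ be its probability of *go* at cell $(j,i)$. Let $q$ be its nominal probability of passing from $\mathsf{var}(1)$ to $\mathsf{var}(n+1)$. Then

$$P(\pi)\le1+\zeta(q\Lambda+1)\le q/\lambda+(1-q)+\varepsilon .$$

The number $q$ is a weighted average, over assignments, of the product of $g$ over the cells with false literals. For some assignment this product is at least $q$. That assignment falsifies some clause $C_j$, so $g\ge q$ at every cell of $C_j$. Let nature lead to $C_j$ and set every switch that follows *go* to 0. This gives $R(\pi)\le1-q$. The last assertion follows as in Corollary 1. $\square$

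### 4.3 Approximation in polynomial space

The algorithm applies multiplicative weights to a zero-sum game ([19]), a technique that has been used before to prove PSPACE upper bounds (e.g., [20]).

**Theorem 4.** *Suppose that every trajectory has total reward in $[0,1]$. Then $c^\lambda$ can be computed to additive error $\varepsilon$ in space polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $\theta=1/\lceil2/\varepsilon\rceil$, and let $Q$ be a common denominator of $\theta$, $\lambda$ and the data. Let $\mathcal K$ be the set of kernels in $\mathfrak P$ whose entries are multiples of $1/Q$. A vertex of a row's feasible set has at most one coordinate that is not an interval endpoint. Hence $\mathcal K$ contains a worst kernel for every policy. Also, $\ln|\mathcal K|$ is polynomially bounded.

Put $g(\pi,p)=\lambda V(\pi,\bar p)+(1-\lambda)V(\pi,p)$, and take a polynomial number of iterations $I\ge\theta^{-2}\ln|\mathcal K|$. For $\tau=1,\dots,I$ define

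$$W_\tau(p)=\prod_{\sigma<\tau}\big(1-\theta g(\pi_\sigma,p)\big).$$

Let $\pi_\tau$ be a deterministic policy maximizing the $W_\tau$-weighted average of $g(\pi,\cdot)$ over $\mathcal K$, and call this maximum $g_\tau$. Then $g_\tau\ge c^\lambda$. The multiplicative weights inequality ([19, Theorem 2.1]) states that

$$\sum_\tau g_\tau\le(1+\theta)\min_{p\in\mathcal K}\sum_\tau g(\pi_\tau,p)+\frac{\ln|\mathcal K|}{\theta}.$$

The uniform mixture of the $\pi_\tau$ is a policy, so the minimum on the right is at most $Ic^\lambda$. Thus $\min_\tau g_\tau\in[c^\lambda,c^\lambda+2\theta]$.

It remains to bound the space. For a complete history $\omega$, let $\rho(\omega)$ be its reward and $p(\omega)$ the product of its transition probabilities. The policy $\pi_\tau$ maximizes the sum, over the histories consistent with it, of

$$\rho(\omega)\sum_{p\in\mathcal K}W_\tau(p)\big(\lambda\bar p(\omega)+(1-\lambda)p(\omega)\big).$$

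Suppose that we have subroutines for $g(\pi_\sigma,p)$ with $\sigma<\tau$. Then this expression is computable in polynomial space. Depth-first backward induction on the history tree, with a fixed rule for ties, finds $g_\tau$ and the action of $\pi_\tau$ at any given history. Summing over histories gives $g(\pi_\tau,p)$.

All unnormalized quantities have polynomial length and a common denominator that is a polynomial power of $Q$. The recursion has depth $I$ and uses polynomial space at each level. $\square$

Divide the rewards in Theorem 1 by $B$, with $\varepsilon<1-\lambda$. Together with Theorem 4, this shows that for each rational $\lambda\in(0,1)$, deciding the normalized value with a sufficiently small constant additive gap is PSPACE-complete.

## 5 An explicit example

The example in [1] needs one bit of memory for exact optimality. Here we give an example in which any constant gain over the coin toss needs a number of bits proportional to the horizon.

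A *controller with $L$ memory states* draws its action and its next memory state from a distribution that depends on the current MDP state and memory state.

**Theorem 5.** *Fix rational $\lambda,\varepsilon\in(0,1)$. For every power of two $k\ge32$ there is an instance with horizon $O(k)$, with $O(k^2)$ states, and with $P^*=1/\lambda$ and $R^*=1$, that has the following properties. One deterministic policy attains both $P^*$ and $R^*$, whereas every controller with at most $2^{k/8}$ memory states is $\varepsilon$-trivial.*

*Proof.* Let $\varphi$ have random variables $u_1,\dots,u_k$, followed by controlled variables $v_1,\dots,v_k$. Its $2k$ clauses are $u_i\vee\neg v_i$ and $\neg u_i\vee v_i$. The formula is winning, by the strategy $v=u$.

Use the construction of Section 3.1 with the parameters (5) for $\beta=1/16$. Then $T$ is constant, and there are $O(k)$ states before division into stages. This gives the size bounds. Lemma 2 gives the policy attaining both optima.

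By Lemma 3, it suffices to show that a controller with $L\le2^{k/8}$ memory states has error at least $1/16$. The run defining its blind assignment passes through the single state at which $v_1$ is chosen. So $v$ depends on $u$ only through the memory $\ell$ held on arrival there. Write $d$ for Hamming distance. Using $\Pr(\ell\mid u)\le1$ and Hoeffding's inequality,

$$\Pr\big(d(u,v)\le k/4\big)\le\sum_\ell\sum_v\Pr(v\mid\ell)\,2^{-k}\,\big|\{u:d(u,v)\le k/4\}\big|\le Le^{-k/8}\le\frac12 .$$

Each disagreement falsifies one clause. The expected fraction of falsified clauses is therefore at least $\frac12\cdot\frac{k/4}{2k}=\frac1{16}$. $\square$

In these instances the entire history can be stored in $O(k)$ bits. The bound on the number of bits is thus optimal up to a constant factor.

## 6 Concluding remarks

We have determined how well the RP tradeoff of [1] can be approximated when transition probabilities are uncertain. The problem is easy at $\lambda=0$ and $\lambda=1$. At every rational weight in between, the best polynomial-time ratio is $1/(2-\lambda)$ unless P = PSPACE, and it is achieved by solving only the two endpoint problems. This confirms the intractability that Xu and Mannor suspected, and shows that approximation does not remove it.

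The results for history-dependent policies concern fixed unknown parameters. They do not apply to an adversary who observes the history. For the purely robust problem the two interpretations give the same value ([2, 3]), but for the tradeoff they can differ almost as much as Proposition 1 allows. In the instance of Theorem 5, an observing adversary can follow $D$ in the audit branch until the first collect, and return 0 at every other probe. Then at most one collect occurs, and the proof of Lemma 3 bounds the weighted value by $1+\varepsilon$. With fixed parameters the value is $2-\lambda$. Modeling parameter uncertainty by an adaptive opponent can therefore forfeit the whole benefit of considering the tradeoff.
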